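\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{How many outcomes does an audit need?\\The sample complexity of testing for strong calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk prediction model is strongly calibrated to tolerance $\delta$ if every individual's prediction is within $\delta$ of the true risk. Feng et al.\ (2023) test this property by fitting the residual and scoring the fit on held-out data. Their power guarantee applies only once the residual has been learned. We remove this requirement and determine the sample complexity of the problem. Suppose that the residual lies in a $D$-dimensional linear space, is of order $\delta$, and has magnitude at least $\kappa\delta$, with $\kappa>1$, on a subgroup of prevalence $\rho$. Let $r$ be the least integer with $\rho\,T_r(\kappa)^2>1$, where $T_r$ is the Chebyshev polynomial. Then order $D$ records and order $D^{1-1/(2r)}/\delta^2$ observed outcomes suffice, for every such space and every covariate distribution. Both amounts are necessary for ordinary linear models. The earlier guarantee asks for $D/\delta^4$ outcomes, and for small $\delta$ we prove that the earlier sample-splitting test needs order $D/(\delta^2\log D)$, whichever learners it uses. Our test uses every outcome for both fitting and evaluation. It controls Type I error in finite samples even if the residual model is wrong or does not converge.
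\end{abstract}

\section{Introduction}

A predicted risk serves a patient only if it is close to that patient's true risk. Agreement on average, or within a few prespecified groups, does not ensure this. The individual-level requirement is known as strong calibration \cite{vancalster}. It is hard to check, because the people for whom a model fails may be scattered over a large covariate space and verified outcomes are costly.

Feng et al.\ \cite{feng} cast the audit as a hypothesis test. Let $\hat p$ be a fixed prediction model and let $p_0(x)=\Pr(Y=1\mid X=x)$. Given a tolerance $\delta\in(0,1)$, the null hypothesis is
\begin{equation}\label{eq:null}
H_0:\ \Pr\big(|p_0(X)-\hat p(X)|>\delta\big)\le\epsilon .
\end{equation}
Their theorems concern $\epsilon=0$, as do ours until Appendix~\ref{app:eps}. They train residual models, threshold them to form detectors, and apply a cumulative sum (CUSUM) test to held-out scores. With a single split, the test is valid in finite samples \cite[Theorems 1 and 4]{feng}. For cross-validation (CV) they state an asymptotic guarantee under a convergence assumption \cite[Theorem 3]{feng}. Appendix~\ref{app:cv} shows that this assumption alone is not sufficient.

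Their power bound \cite[Theorem 2]{feng}, stated for one direction of miscalibration, requires the expected score of an oracle detector to exceed a multiple of the root mean squared error of the fitted detector. If the residual is of order $\delta$, that score is $O(\delta^2)$. Least squares with $D$ parameters and $n$ outcomes has error of order $\sqrt{D/n}$, so the bound asks for $n\gtrsim D/\delta^4$. Testing was meant to be cheaper than finding the poorly calibrated subgroup, yet the guarantee begins only after the residual is known accurately.

We obtain power while the fitted residuals are still mostly noise. The starting point is a polynomial in the true and fitted residuals that is nonpositive under $H_0$ for every fit, and that equals an extremal Chebyshev polynomial when the fit is exact. Its value at the \emph{noise-free} fit can be estimated long before that fit can. Our contributions are (i) a leave-out test with finite-sample Type I error control and no convergence assumption (Theorem~\ref{thm:level}); (ii) a power bound in which the bias of the residual model replaces its root mean squared error (Theorem~\ref{thm:power}); (iii) our main result, matching upper and lower bounds on the numbers of records and outcomes, with an explicit exponent (Theorem~\ref{thm:main}); and (iv) a proof that the sample-splitting CUSUM test can need polynomially more outcomes, however its learners are chosen (Theorem~\ref{thm:split}).

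\subsection{Related works}

\textbf{Learned detectors and CV.}
Split tests with a learned residual model appear in \cite{jankova,zhang,gatti}, and betting tests of calibration in \cite{henzi}. For equality nulls, split tests can be minimax optimal \cite{lundborg}. Theorem~\ref{thm:split} shows that a positive tolerance changes the picture. Recent work describes the failure of the usual critical values for cross-fitted statistics \cite{du,he}, and \cite{du} restores exact validity by betting along ordered folds.

\textbf{Testing below the learning threshold.}
For $\delta=0$, detection with order $\sqrt D$ observations is classical \cite{itv}. Related results on estimating signal strength include \cite{kong,verzelen}, which also show the cost of an unknown covariate distribution. Polynomial approximation gives sublinear estimates of policy values under conditions on the covariates \cite{lee}. Our statistic of degree two is a leave-out quadratic form of the kind used in \cite{kline}. Summing over distinct indices to remove bias at higher degrees is standard \cite{robins}.

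\textbf{Tolerant testing and moment matching.}
Kania et al.\ \cite{kania} study tolerant testing in Gaussian sequence and smoothness models. Exponents of the form $1-1/k$ are known from the estimation of $k$th powers \cite{lns,acharya}. Our lower bound on outcomes follows the moment-matching method of \cite{lns,juditsky}, and Carpentier et al.\ \cite{carpentier} use Chebyshev polynomials to locate the extreme coordinate of a Gaussian mean. In a sequence model, the null constrains the very coordinates being estimated. Here it does not, because the projection of a residual bounded by $\delta$ can be far larger than $\delta$. To our knowledge, the test that overcomes this for arbitrary linear models and designs is new, as is the resulting sample complexity.

\section{Method}

Let $(X_i,Y_i)$, $i=1,\dots,N$, be independent and identically distributed (IID) records. All covariates are observed. The outcome $Y_i$ is observed when $R_i=1$, where the $R_i$ are IID Bernoulli$(n/N)$ and independent of the records. The case $n=N$ is the setting of \cite{feng}. The case $n<N$ describes an audit that verifies only some outcomes. We write $\av a=N^{-1}\sum_i a_i$ and measure residuals in units of $\delta$:
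\[
g_i=\frac{p_0(X_i)-\hat p(X_i)}{\delta},\qquad
\xi_i=\frac{N}{n\delta}\,R_i\big(Y_i-\hat p(X_i)\big).
\]
Given the covariates, the $\xi_i$ are independent with means $g_i$ and variances at most $\sigma^2=N/(n\delta^2)$. Under $H_0$, almost surely $|g_i|\le1$ for all $i$.

Moving a prediction by $\delta f$ lowers its expected Brier score by $\delta^2(2gf-f^2)$. Under $H_0$, no such move can gain more than $\delta^2$. We weight the excess gain by a square. Let $T_r$ and $U_r$ be the Chebyshev polynomials of the first and second kinds, and for $r\ge1$ define
\[
\varphi_r(g,f)=(2gf-f^2-1)\,U_{r-1}(f)^2 .
\]
The identities $2gf-f^2=g^2-(g-f)^2$ and $T_r(g)^2-1=(g^2-1)U_{r-1}(g)^2$ give
\begin{equation}\label{eq:key}
\varphi_r(g,f)\le0\quad\text{for }|g|\le1,\ f\in\mathbb R,
\qquad\qquad
\varphi_r(g,g)=T_r(g)^2-1 .
\end{equation}
The first property protects against a misspecified residual model. The second gives power: an individual within tolerance contributes at least $-1$, whereas one with $|g|\ge\kappa>1$ contributes at least $T_r(\kappa)^2-1$.

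We first construct the test and bound its power. We then show that it is optimal and compare it with sample-splitting. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Leave-out cross-validation}

A \emph{smoother} is an $N\times N$ matrix $H$, together with a number $\ell\in(0,1]$, such that
\[
\|H\|_{\mathrm{op}}\le1,\qquad \max_i\sum_jH_{ij}^2\le\ell .
\]
Both may depend on the covariates and on separate training data, on which we condition. Examples are least squares on any set of features, kernel ridge regression, and leaf averages in a forest grown on other data. The noise-free fit is $f=Hg$. Each coordinate of the actual fit $H\xi$ has variance at most
\[
v=\sigma^2\ell=\frac{N\ell}{n\delta^2},
\]
so $N\ell$ plays the role of the dimension.

We estimate $f_i^k$ and $g_if_i^k$ by products in which no outcome appears twice:
\[
F_{i,k}=\sum_{\substack{j_1,\dots,j_k\\ \text{distinct}}}\ \prod_{a=1}^kH_{ij_a}\xi_{j_a},
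\qquad
G_{i,k}=\xi_i\sum_{\substack{j_1,\dots,j_k\ne i\\ \text{distinct}}}\ \prod_{a=1}^kH_{ij_a}\xi_{j_a},
\]
with $F_{i,0}=1$ and $G_{i,0}=\xi_i$. Each takes $O(kN)$ operations, by the recursion for elementary symmetric polynomials. Expand $\varphi_r(g,f)$ in monomials, replace $f^k$ by $F_{i,k}$ and $gf^k$ by $G_{i,k}$, and call the result $\hat\varphi_i$. The test statistic and critical value are
\[
\hat S_r=\av{\hat\varphi},\qquad
\hat\tau_\alpha=c_0\left(\sqrt\ell+\sqrt{\frac{1+v^{2r-1}+|\hat M|}{n\delta^2}}\right),
\qquad
\hat M=\frac1N\sum_iF_{i,4r-2}.
\]
The term $\hat M$ accounts for the extra variance that arises when the noise-free fit is large.

\begin{theorem}\label{thm:level}
There is a constant $c_0$, depending only on $r$ and $\alpha$, such that rejecting when $\hat S_r>\hat\tau_\alpha$ has Type I error at most $\alpha$. This holds conditionally on the covariates, for all $n\le N$, every smoother, and every distribution in $H_0$.
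\end{theorem}

The next result is the counterpart of \cite[Theorem 2]{feng}.

\begin{theorem}\label{thm:power}
Condition on the covariates. Let $B\ge1$ and $\beta\in(0,1)$, and suppose that $\max_i|g_i|\le B$ and $\av{f^{4r-2}}\le B^{4r-2}$. With probability at least $1-\beta$,
\begin{equation}\label{eq:power}
\hat S_r-\hat\tau_\alpha\ \ge\ \av{T_r(g)^2}-1-c_1\av{(f-g)^2}^{1/2}
-c_2\left(\sqrt\ell+\sqrt{\frac1{n\delta^2}+\frac{(N\ell)^{2r-1}}{(n\delta^2)^{2r}}}\right).
\end{equation}
Here $c_1$ depends only on $(r,B)$, and $c_2$ only on $(r,B,\beta,c_0)$. In particular, the power is at least $1-\beta$ whenever the right side is positive.
\end{theorem}

The condition on $f$ follows from the one on $g$ if $r=1$, if $H$ takes weighted averages, or if $Hg=g$. The term $\av{(f-g)^2}^{1/2}$ is pure bias. When $N\ell\asymp D$, the last term is small once $n\delta^2$ is a large multiple of $D^{1-1/(2r)}$. At that sample size $v\asymp D^{1/(2r)}$, so the variance of the fit may diverge.

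An arbitrary learner is covered by a smoother of rank one. Train $\hat g$ on separate data, clip it to $[-B,B]$, and let $H$ project onto the vector $(\hat g(X_i))_i$. If $\av{\hat g^2}$ is bounded away from zero, then $N\ell$ and $f$ are bounded, and the bias is at most the error of $\hat g$. Larger smoothers let us avoid paying for that error.

\subsection{Optimal sample size}

Fix $\kappa>1$, $\rho\in(0,1]$, $B\ge\kappa$, and $\alpha,\beta>0$ with $\alpha+\beta<1$. For a linear space $\mathcal F$ of functions, let $\mathcal P(\mathcal F)$ contain all distributions under which $p_0-\hat p$ agrees almost surely with a member of $\mathcal F$ and
\[
|p_0(X)-\hat p(X)|\le B\delta\ \text{ almost surely},\qquad
\Pr\big(|p_0(X)-\hat p(X)|\ge\kappa\delta\big)\ge\rho .
\]
The covariate distribution is unknown and unrestricted. The bound $B\delta$ describes weak signal, and for fixed $\delta$ the choice $B=1/\delta$ makes it vacuous. If it is $p_0$ that follows a linear model, one adds $\hat p$ to $\mathcal F$. Define
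\[
r^*=\min\{r\ge1:\rho\,T_r(\kappa)^2>1\}
=1+\left\lfloor\frac{\operatorname{arccosh}(\rho^{-1/2})}{\operatorname{arccosh}\kappa}\right\rfloor .
\]

\begin{theorem}\label{thm:main}
There are constants $c_3,c_4>0$, depending only on $(\kappa,\rho,B,\alpha,\beta)$, for which the following hold.

\emph{(a)} For every $\hat p$, every $\delta$, and every $\mathcal F$ of dimension at most $D$, there is a level-$\alpha$ test of $H_0$ with power at least $1-\beta$ on $\mathcal P(\mathcal F)$ whenever
\[
N\ge c_3D\qquad\text{and}\qquad n\ge c_3\,D^{1-1/(2r^*)}/\delta^2 .
\]
The test does not depend on $\kappa$, $\rho$, $B$ or $\beta$.

\emph{(b)} Let $\hat p\equiv1/2$, let $\kappa\delta\le1/4$, and let $\mathcal F$ be the linear functions on $\mathbb R^D$. If any level-$\alpha$ test has power at least $1-\beta$ on $\mathcal P(\mathcal F)$, then
\[
N\ge D\qquad\text{and}\qquad n\ge c_4\,D^{1-1/(2r^*)}/\delta^2 .
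\]
\end{theorem}

When all outcomes are observed, the worst-case sample complexity is therefore of order
\[
D+\frac{D^{1-1/(2r^*)}}{\delta^2},
\]
uniformly in $D$ and $\delta\le1/(4\kappa)$, with no logarithmic gap. The first term pays for the unknown covariate distribution and can be supplied by records without outcomes. The exponent of the second changes at explicit thresholds, illustrated in Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Prevalence & $\rho>1/4$ & $1/49<\rho\le1/4$ & $1/676<\rho\le1/49$\\
\midrule
Outcomes needed & $D^{1/2}/\delta^2$ & $D^{3/4}/\delta^2$ & $D^{5/6}/\delta^2$\\
\bottomrule
\end{tabular}
\caption{Optimal order of $n$ for detecting errors of twice the tolerance ($\kappa=2$).}
\label{tab}
\end{table}

\subsection{Comparison with sample-splitting}

One might hope that a sharper analysis of the CUSUM test would give the same sample size. The next result rules this out.

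\begin{theorem}\label{thm:split}
In the setting of Theorem~\ref{thm:main}(b), apply the two-sided sample-splitting test of \cite[Theorem 4]{feng} at level $\alpha$, with any split and any collection of residual models. If its power is at least $1-\beta$ on $\mathcal P(\mathcal F)$, then
\[
n\ge(1-\alpha-\beta)\,D^{1-1/(J+2)},\qquad
J=\left\lfloor\frac{\artanh(1/\kappa)}{\artanh(2\kappa\delta)}\right\rfloor .
\]
If also $\delta\le1/\log(2D)$, then $n\ge c_5D/(\delta^2\log(2D))$, where $c_5>0$ depends only on $(\kappa,\alpha,\beta)$.
\end{theorem}

The proof also applies to betting tests along a fixed order of the records. For an example with all outcomes observed, let $r^*=1$ and $\delta=D^{-1/4}$. Our test needs order $D$ records, the CUSUM test needs at least order $D^{3/2}/\log D$, and the guarantee in \cite{feng} asks for order $D^2$. For a fixed tolerance, take $\delta=0.025$, $\kappa=2$ and $\rho>1/4$, so that $J=5$. Given order $D$ records, our test needs order $D^{1/2}$ outcomes, while the CUSUM test needs at least order $D^{6/7}$.

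\section{Discussion}

A violation of strong calibration can be detected with polynomially fewer outcomes than are needed to learn the residual. For linear residual models we have found the optimal amount, and it is attained by a test whose validity does not rest on the model.

The results have limits. The constants are not optimized and depend on $\kappa$, $\rho$ and $B$, and we report no experiments. Our second-moment arguments do not give the logarithmic dependence on the number of candidate models obtained in \cite{feng}. Running both tests at level $\alpha/2$ retains both guarantees. We have not determined the optimal sample size for nonlinear classes, for the one-sided null, or for general $\epsilon$.

\appendix

\section{Extension: Testing nonzero $\epsilon$}\label{app:eps}

Fix $\delta$ and let $\Gamma=\sup\{\varphi_r(g,f):|g|\le1/\delta,\ f\in\mathbb R\}$. This is finite because the leading term of $\varphi_r$ in $f$ is $-4^{r-1}f^{2r}$. By \eqref{eq:key}, $\av{\varphi_r(g,f)_+}$ is at most $\Gamma$ times the fraction of records with $|g_i|>1$. Choose $c_0$ so that \eqref{eq:general} below holds with $B=1/\delta$ at level $\alpha/2$. By Hoeffding's inequality, the rule
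\[
\text{reject if}\quad \hat S_r>\hat\tau_{\alpha/2}+\Gamma\Big(\epsilon+\sqrt{\log(2/\alpha)/(2N)}\Big)
\]
has level $\alpha$ for \eqref{eq:null}, for any $\epsilon$.

Take $r=r^*$ and suppose that $\Gamma\epsilon<\rho T_{r^*}(\kappa)^2-1$. The proof of Theorem~\ref{thm:main}(a) then applies with its margin $\gamma$ reduced by $\Gamma\epsilon$, and with constants that also depend on $\delta$ and $\epsilon$. The lower bounds persist because the null has grown. So the optimal exponent of $D$ is unchanged for these $\epsilon$.

\section{Proofs}\label{app:proofs}

The letters $C$ and $C'$ denote constants that may change from line to line. Until the proof of Theorem~\ref{thm:main}, we condition on the covariates and write $b_i=1+|f_i|$. We use two inequalities of Schur for the entrywise product \cite[Section 5.5]{horn}. For any matrices, $\|P\circ Q\|_{\rm op}\le\|P\|_{\rm op}\|Q\|_{\rm op}$. For positive semidefinite $Q$, $\|P\circ Q\|_{\rm op}\le\|P\|_{\rm op}\max_iQ_{ii}$.

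\begin{lemma}\label{lem}
Let $k\ge1$, $B\ge1$ and $\max_i|g_i|\le B$. Let $(W_i,w_i)$ be $(F_{i,k},f_i^k)$ for all $i$, or $(G_{i,k-1},g_if_i^{k-1})$ for all $i$. With $C$ depending only on $(k,B)$,
\begin{align}
|\E W_i-w_i|&\le C\sqrt\ell\,b_i^{k-1},\label{eq:bias}\\
\Var\av W&\le\frac{C}{n\delta^2}\sum_{s=1}^kv^{s-1}\av{b^{2(k-s)}},\label{eq:var}\\
\Var F_{i,k}&\le C\sum_{s=1}^kv^sb_i^{2(k-s)}.\label{eq:single}
\end{align}
\end{lemma}

\begin{proof}
In both cases $W_i$ is the sum of $\prod_{a=1}^kA^a_{ij_a}\xi_{j_a}$ over distinct $j_1,\dots,j_k$, where $A^1\in\{H,I\}$ and $A^2=\dots=A^k=H$. Write $\xi=g+\zeta$ and expand. The part in which $\zeta$ occupies the positions $S\subseteq\{1,\dots,k\}$ has the form
\[
\sum_{\mathbf j}c_i^S(\mathbf j)\prod_{a\in S}\zeta_{j_a},
\]
where $\mathbf j=(j_a)_{a\in S}$ runs over tuples of distinct indices. It has mean zero unless $S$ is empty.

To compute $c_i^S$, expand $\prod_{a<a'}(1-\mathbf 1\{j_a=j_{a'}\})$ over all $k$ positions. The result is a linear combination, over partitions of $\{1,\dots,k\}$, of the indicators that the indices are constant on each block. The coefficients depend only on the partition, and the partition into singletons has coefficient one. A partition with two elements of $S$ in one block contributes nothing. Any other partition contributes its coefficient times $e_i\prod_{a\in S}\tilde A^a_{ij_a}$, where
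\[
\tilde A^a_{ij}=g_j^{|\mathcal B(a)|-1}\prod_{a'\in\mathcal B(a)}A^{a'}_{ij},
\qquad
e_i=\prod_{\mathcal B:\,\mathcal B\cap S=\emptyset}\ \sum_jg_j^{|\mathcal B|}\prod_{a'\in\mathcal B}A^{a'}_{ij}.
\]
Here $\mathcal B$ ranges over blocks, and $\mathcal B(a)$ is the block containing $a$.

In $e_i$, a singleton gives the factor $f_i$ or $g_i$. A larger block involves at least one row of $H$, so by Cauchy--Schwarz its factor is at most $B^{|\mathcal B|}\sqrt\ell$ in absolute value. Taking $S=\emptyset$ proves \eqref{eq:bias}. In general, $|e_i|\le B^kb_i^{k-|S|}$.

Now let $|S|=s\ge1$. Products of the $\zeta_j$ over different index sets are orthogonal. Hence, for any array $c$,
\begin{equation}\label{eq:orth}
\Var\Big(\sum_{\mathbf j\text{ distinct}}c(\mathbf j)\prod_{a\in S}\zeta_{j_a}\Big)\le s!\,\sigma^{2s}\sum_{\text{all }\mathbf j}c(\mathbf j)^2 .
\end{equation}
By the first Schur inequality, each $\tilde A^a$ has operator norm at most $B^k$. All but at most one of them have squared row norms at most $B^{2k}\ell$, since only the block containing position $1$ can lack a factor $H$. The second Schur inequality then gives
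\[
\sum_{\text{all }\mathbf j}\Big(\frac1N\sum_ie_i\prod_{a\in S}\tilde A^a_{ij_a}\Big)^2
=\frac1{N^2}\,e^\top\Big(\mathop{\circ}_{a\in S}\tilde A^a(\tilde A^a)^\top\Big)e
\le\frac{C\ell^{s-1}}{N}\av{b^{2(k-s)}} .
\]
We have $\sigma^{2s}\ell^{s-1}/N=v^{s-1}/(n\delta^2)$. Applying \eqref{eq:orth} and adding standard deviations over the finitely many sets and partitions proves \eqref{eq:var}.

For a single $F_{i,k}$, every $\tilde A^a$ satisfies the row bound. The sum of squared coefficients is then at most $Ce_i^2\ell^s$, and \eqref{eq:orth} gives \eqref{eq:single}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:level}}
\begin{proof}
We show that for each $B\ge1$ there is $c_0=c_0(r,\alpha,B)$ such that $\max_i|g_i|\le B$ implies
\begin{equation}\label{eq:general}
\Pr\big(\hat S_r-\hat\tau_\alpha>\av{\varphi_r(g,f)_+}\big)\le\alpha .
\end{equation}
The theorem follows from \eqref{eq:key} with $B=1$.

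We begin with the mean. Every monomial of $\varphi_r$ has total degree at most $2r$, so \eqref{eq:bias} gives
\begin{equation}\label{eq:mean}
|\E\hat\varphi_i-\varphi_r(g_i,f_i)|\le C\sqrt\ell\,b_i^{2r-1}.
\end{equation}
Also $\varphi_r(g_i,f_i)\le-4^{r-1}f_i^{2r}+Cb_i^{2r-1}$ and $\ell\le1$. Thus $\E\hat\varphi_i\le0$ once $|f_i|$ exceeds a constant. For all other $i$, the right side of \eqref{eq:mean} is at most $C'\sqrt\ell$. Therefore
\begin{equation}\label{eq:meanup}
\E\hat S_r\le\av{\varphi_r(g,f)_+}+C'\sqrt\ell .
\end{equation}

Next, put $M=\av{f^{4r-2}}$. For $1\le s\le k\le2r$ we have $v^{s-1}b_i^{2(k-s)}\le(v+b_i^2)^{2r-1}$, so \eqref{eq:var} yields
\begin{equation}\label{eq:varS}
\Var\hat S_r\le C\,\frac{1+v^{2r-1}+M}{n\delta^2}.
\end{equation}

It remains to bound $M$ by $\hat M$. Apply \eqref{eq:bias} and \eqref{eq:single} with $k=4r-2$, followed by Young's inequality:
\[
\E|F_{i,k}-f_i^k|\le C\Big(b_i^{k-1}+\sum_{s=1}^kv^{s/2}b_i^{k-s}\Big)\le\eta f_i^k+C_\eta(1+v^{2r-1})
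\]
for any $\eta>0$. Averaging over $i$ gives
\begin{equation}\label{eq:M}
\E|\hat M-M|\le\eta M+C_\eta(1+v^{2r-1}).
\end{equation}
Take $\eta=\alpha/4$. By Markov's inequality, with probability at least $1-\alpha/2$ we have $|\hat M-M|\le M/2+C(1+v^{2r-1})$, and hence $M\le2|\hat M|+2C(1+v^{2r-1})$. By Chebyshev's inequality, with probability at least $1-\alpha/2$ we have $\hat S_r\le\E\hat S_r+(2\Var\hat S_r/\alpha)^{1/2}$. On both events, \eqref{eq:meanup} and \eqref{eq:varS} give $\hat S_r\le\av{\varphi_r(g,f)_+}+\hat\tau_\alpha$, provided $c_0$ is large enough.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:power}}
\begin{proof}
The assumptions give $\av{b^{4r-2}}\le C$. By the mean value theorem,
\[
|\varphi_r(g_i,f_i)-\varphi_r(g_i,g_i)|\le C|f_i-g_i|\,b_i^{2r-1}.
\]
Combining this with \eqref{eq:key}, \eqref{eq:mean} and Cauchy--Schwarz, we obtain
\[
\E\hat S_r\ge\av{T_r(g)^2}-1-c_1\av{(f-g)^2}^{1/2}-C\sqrt\ell ,
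\]
where $c_1$ depends only on $(r,B)$. Since $M\le B^{4r-2}$, \eqref{eq:varS} gives $\Var\hat S_r\le C(1+v^{2r-1})/(n\delta^2)$, and \eqref{eq:M} with $\eta=1$ gives $\E|\hat M|\le C(1+v^{2r-1})$. Apply Chebyshev's inequality to $\hat S_r$ and Markov's inequality to $|\hat M|$, each with failure probability $\beta/2$. Substituting $v=N\ell/(n\delta^2)$ gives \eqref{eq:power}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(a)}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\{(h(X_i))_{i\le N}:h\in\mathcal F\}$. Then $\sum_j\Pi_{ij}^2=\Pi_{ii}\le1$ and $\sum_i\Pi_{ii}\le D$. For an integer $q\ge1$, set $\ell=\min(1,qD/N)$, and form $H$ from $\Pi$ by zeroing the rows with $\Pi_{ii}>\ell$. This is a smoother, and at most $N/q$ rows are zeroed. For all $1\le r,q\le N$, run the test of Theorem~\ref{thm:level} at level $\alpha2^{-r-q}$, and reject if any of them rejects. The overall level is at most $\alpha$.

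Fix a distribution in $\mathcal P(\mathcal F)$. Take $r=r^*$ and put $\gamma=\rho T_r(\kappa)^2-1>0$. Since $\Pi g=g$, we have $f_i=g_i$ on retained rows and $f_i=0$ elsewhere. So Theorem~\ref{thm:power} applies, with $\av{(f-g)^2}\le B^2/q$. Because $c_1$ does not depend on the level, we may fix $q$ with $c_1B/\sqrt q\le\gamma/8$.

We have $T_r(y)^2\ge T_r(\kappa)^2$ for $|y|\ge\kappa$. By Hoeffding's inequality for the fraction of records with $|g_i|\ge\kappa$, we get $\av{T_r(g)^2}-1\ge\gamma/2$ with probability at least $1-\beta/2$, once $c_3$ is large. The last bracket in \eqref{eq:power} is at most
\[
\sqrt{q/c_3}+\sqrt{1/c_3+q^{2r-1}/c_3^{2r}} .
\]
Use Theorem~\ref{thm:power} with failure probability $\beta/2$. Choose $c_3\ge\max(r,q)$ so large that $c_2$ times this bound is at most $\gamma/8$. The test with this pair $(r,q)$ then rejects with probability at least $1-\beta$.
\end{proof}

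\paragraph{Proof of Theorem~\ref{thm:main}(b)}
\begin{proof}
\emph{Records.} Suppose that $N\le D-1$, and reveal all outcomes. Draw $\theta\sim\mathcal N(0,I_{D-1})$ and fix $t>0$. Generate each record from an independent $Z\sim\mathcal N(0,I_{D-1})$ and a uniform sign $S$, by
\[
X=(Z,\ \theta^\top Z+tS),\qquad \Pr(Y=1\mid Z,S)=\tfrac12+\kappa\delta S .
\]
Given $\theta$, the sign $S$ is a linear function of $X$, so this distribution lies in $\mathcal P(\mathcal F)$.

Let $\mathbf Z$ be the matrix with rows $Z_i$, and let $\mathbf S=(S_i)_i$. Given all $(Z_i,S_i,Y_i)$, the last coordinates of the $X_i$ have law $\mathcal N(t\mathbf S,\mathbf Z\mathbf Z^\top)$. The covariance is almost surely nonsingular because $N\le D-1$. By dominated convergence, as $t\to0$ the law of the data converges in total variation to its law at $t=0$. There the outcomes are fair coins independent of the covariates, so the limit is a mixture of null distributions. This forces $1-\beta\le\alpha$, a contradiction.

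\emph{Outcomes: two priors.} Let $s=r^*-1$, so that $\rho T_s(\kappa)^2\le1$. If $s=0$, let $\nu_0$ and $\nu_1$ be the point masses at $0$ and $\kappa$. If $s\ge1$, interpolate at the nodes $y_i=\cos(i\pi/(2s))$, $0\le i\le2s$. This gives weights $a_i$ with $Q(\kappa)=\sum_ia_iQ(y_i)$ for all polynomials $Q$ of degree at most $2s$. Since $\kappa>1$, Lagrange's formula shows that $a_i$ has sign $(-1)^i$. Taking $Q=(1+T_{2s})/2=T_s^2$ gives $\sum_{i\text{ even}}a_i=T_s(\kappa)^2$, and taking $Q=1$ gives $\sum_ia_i=1$. With $[y]$ denoting a point mass, it follows that
\[
\nu_0=\frac{\sum_{i\text{ even}}a_i[y_i]}{T_s(\kappa)^2},\qquad
\nu_1=\frac{[\kappa]+\sum_{i\text{ odd}}|a_i|\,[y_i]}{T_s(\kappa)^2}
\]
are probability measures whose moments agree up to order $2s$.

In either case, symmetrize both measures about zero. Their moments now agree up to order $2r^*-1$, the measure $\nu_0$ lives on $[-1,1]$, and $\nu_1(\{\pm\kappa\})\ge\rho$. Set
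\[
\nu_1'=(1-t)\nu_1+\tfrac t2\big([\kappa]+[-\kappa]\big),\qquad t=\min(1,A/\sqrt D),
\]
for a constant $A$ chosen below. The difference $d_k$ between the $k$th moments of $\nu_1'$ and $\nu_0$ satisfies $|d_k|\le2t\kappa^k$ for $k<2r^*$, and $|d_k|\le2\kappa^k$ for all $k$.

Let $X$ be uniform on the $D$ standard basis vectors, which we call cells. Give cell $j$ the risk $1/2+\delta\theta_j$, with the $\theta_j$ IID from $\nu_0$ or from $\nu_1'$. The first prior is supported on $H_0$. The second is supported on $\mathcal P(\mathcal F)$ if $t=1$ or $\rho=1$. Otherwise $\nu_1'(\{\pm\kappa\})\ge\rho+t(1-\rho)$, and by Chebyshev's inequality the second prior falls outside $\mathcal P(\mathcal F)$ with probability at most $1/(4A^2(1-\rho)^2)$. Choose $A$ so that this probability is at most $(1-\alpha-\beta)/3$.

\emph{Outcomes: indistinguishability.} The $X_i$ and $R_i$ have the same law under both priors, and given them the cells are independent. Consider a cell with $m$ observed outcomes, coded as signs $u_i=2Y_i-1$. Relative to fair coins, its two likelihoods $L_0$ and $L_1$ are the integrals of $\prod_{i\le m}(1+2\delta\theta u_i)$ against $\nu_0$ and $\nu_1'$. Pairing $\theta$ with $-\theta$ and using the inequality of arithmetic and geometric means gives $L_0\ge z^{-m}$, where $z=(1-4\delta^2)^{-1/2}\le1+4\delta^2\le2$. Products of the signs over different index sets are orthonormal. So the chi-squared divergence for this cell is at most
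\[
z^m\sum_{k\ge1}\binom mk(4\delta^2)^kd_k^2 .
\]
The count $m$ is binomial with mean $\mu=n/D$, so $\E[\binom mkz^m]\le e^{\mu(z-1)}(\mu z)^k/k!$.

Suppose that $x=\mu\delta^2<c_4D^{-1/(2r^*)}$ with $c_4\le1$. The Kullback--Leibler divergence is at most the chi-squared divergence and is additive over cells. Between the two laws of the data, it is therefore at most
\[
De^{4x}\sum_{k\ge1}\frac{(8x)^k}{k!}d_k^2
\le C\big(Dt^2x+Dx^{2r^*}\big)\le C(A^2+1)c_4 .
\]
For small $c_4$, Pinsker's inequality bounds the total variation distance by $(1-\alpha-\beta)/3$. Then $1-\beta\le\alpha+\frac23(1-\alpha-\beta)$, a contradiction.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:split}}
\begin{proof}
Use the same $D$ cells, with risks $1/2\pm\kappa\delta$ and independent uniform signs. Every such distribution lies in $\mathcal P(\mathcal F)$. Condition on the $X_i$, the $R_i$ and the split, and reveal the outcomes one at a time, training outcomes first. Suppose that the earlier values of $2Y-1$ in a cell sum to $s$. By Bayes' rule, the next outcome in that cell equals one with probability
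\[
\tfrac12+\kappa\delta\tanh\big(s\artanh(2\kappa\delta)\big).
\]
This predictive probability is within $\delta$ of $1/2$ whenever $|s|\le J$.

Generate each outcome as the indicator that an independent uniform variable $V_i$ is at most its predictive probability. Let $\mathcal E$ be the event that all these probabilities are within $\delta$ of $1/2$. On $\mathcal E$,
\[
\mathbf 1\{V_i\le\tfrac12-\delta\}\le Y_i\le\mathbf 1\{V_i\le\tfrac12+\delta\}.
\]
The reference statistic of \cite[Theorem 4]{feng} replaces $Y_i$ by the upper indicator where a detector is positive, and by the lower indicator where it is negative. Built from these $V_i$, it thus dominates the observed statistic on $\mathcal E$. The $V_i$ of the test partition are independent of the training data, so the reference statistic exceeds its $1-\alpha$ quantile with probability at most $\alpha$. Hence
\[
1-\alpha-\beta\le\Pr(\mathcal E^c).
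\]
The same inequality holds for any test that keeps its level whenever all predictive probabilities are within tolerance, as betting tests do. To see this, clip the predictive probabilities to that range, which changes nothing on $\mathcal E$.

The event $\mathcal E^c$ requires a cell with at least $J+2$ observed outcomes. This has probability at most $D\mu^{J+2}$, where $\mu=n/D$, which proves the first bound.

For the second, condition on the sign of a cell and on its number $m$ of outcomes. Its running sum is a $\pm1$ random walk with drift $\pm2\kappa\delta$. For $\theta>0$, put $\psi=\cosh\theta+2\kappa\delta\sinh\theta$. By the maximal inequality for exponential martingales, the walk reaches $\pm(J+1)$ with probability at most $2e^{-\theta(J+1)}\psi^m$. Averaging over $m$ and summing over cells gives
\[
\Pr(\mathcal E^c)\le2D\exp\big\{-\theta(J+1)+\mu(\psi-1)\big\}.
\]
Since $2\kappa\delta\le1/2$, we have $J+1\ge1/(4\kappa^2\delta)$. Let $L=\log(2D)$ and $\theta=4\kappa^2A\delta L$, where $A>2$ satisfies $2^{2-A}<1-\alpha-\beta$. The condition $\delta L\le1$ keeps $\theta$ bounded, so $\psi-1\le C\delta^2L^2$. If $\mu\le1/(C\delta^2L)$, then $\Pr(\mathcal E^c)\le(2D)^{2-A}<1-\alpha-\beta$, a contradiction.
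\end{proof}

\section{Type I error of CV with fixed detectors}\label{app:cv}

Theorem 3 of \cite{feng} calibrates the one-sided CV statistic by resampling outcomes while holding the fitted detectors fixed. This can fail when the detectors converge to zero, a form of degeneracy also studied in \cite{du,he}.

Take two equal folds, $p_0\equiv\hat p+\delta\equiv1/2$, and $X$ uniform on $m$ points. Let the residual model be the training-fold mean of $Y-1/2$ at each point. All detectors tend to zero uniformly, so their Assumption 1 holds. As $n\to\infty$, the standardized residual sums at point $x$ in the two folds converge to independent standard normal variables $Z_x$ and $Z_x'$. Outside an event of limiting probability $4^{-m}$, the cumulative score at threshold zero, divided by its resampling standard deviation, converges to
\[
\frac{\sum_x\{Z_x(Z_x')_++Z_x'(Z_x)_+\}}{\big(\sum_x\{(Z_x)_+^2+(Z_x')_+^2\}\big)^{1/2}} .
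\]
Each term in the numerator has mean zero and variance $3/2$, and each term in the denominator's sum has mean one. So the ratio tends to $\mathcal N(0,3/2)$ as $m\to\infty$. The CV statistic is at least this cumulative score.

The resampled increments are independent and symmetric. By L\'evy's maximal inequality and the central limit theorem, the critical value is asymptotically at most $z_{1-\alpha/2}$ resampling standard deviations. At $\alpha=0.01$, we have $\Pr\{\mathcal N(0,3/2)>z_{0.995}\}>0.017$. The limiting Type I error therefore exceeds the nominal level for every sufficiently large fixed $m$.

\end{document}
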